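# Characterizing the # Rényi divergence via subadditivity for channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The # Rényi divergence $D^\#_\alpha$ of Fawzi and Fawzi is useful because its extension to channels is subadditive and obeys a chain rule. We ask whether a smaller divergence could do the same. We consider all functions of finite-dimensional states $\rho\ll\sigma$ that satisfy data processing, equal the classical Rényi divergence of order $\alpha$ on commuting states, and have a subadditive channel extension. Neither additivity nor continuity is assumed. For $\alpha>1$ we prove that no other member of this class lies below $D^\#_\alpha$, that $D^\#_\alpha$ is the only member that is monotone in its first argument, and that it is a lower bound for every member that is quasiconcave under direct sums. For $0<\alpha\le1$ the class has exactly one member, the geometric Rényi divergence (the Belavkin–Staszewski entropy at $\alpha=1$). As an application, for $\alpha>1$ and channels of input dimension $d$ with finite divergence, the supremum of the gap between the regularized and the single-use sandwiched divergence is exactly $\frac{\log d}{\alpha-1}$.

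## 1 Introduction

For a probability vector $p$ and a nonnegative vector $q$ with $p\ll q$, the Rényi divergences of order $\alpha\in(0,\infty)$ are
$$
D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_x p_x^\alpha q_x^{1-\alpha}\quad(\alpha\ne1),\qquad D_1(p\|q)=\sum_xp_x\log\frac{p_x}{q_x},
$$
with sums over the support of $p$. By a *quantum Rényi divergence of order $\alpha$* we mean a real-valued function $\mathbf D$ of pairs of states $\rho\ll\sigma$, in all finite dimensions, that does not increase under quantum channels and equals $D_\alpha$ on commuting states.

Three examples matter here. With $Z=\sigma^{-1/2}\rho\sigma^{-1/2}$, they are obtained by applying $\frac1{\alpha-1}\log$ to
$$
\widetilde Q_\alpha=\operatorname{tr}\big(\sigma^{\frac1{2\alpha}}Z\sigma^{\frac1{2\alpha}}\big)^\alpha,\qquad \widehat Q_\alpha=\operatorname{tr}(\sigma Z^\alpha),\qquad Q^\#_\alpha=\inf_{A\ge0}\{\operatorname{tr}A:\rho\le\sigma\#_{1/\alpha}A\}.
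$$
These give the sandwiched divergence $\widetilde D_\alpha$ for $\alpha\ge\frac12$ [2, 3], the geometric divergence $\widehat D_\alpha$ for $\alpha\le2$ [4], and the # divergence $D^\#_\alpha$ for $\alpha>1$ [1]. At $\alpha=1$ the first two become the Umegaki relative entropy and the Belavkin–Staszewski entropy $\widehat D_1=\operatorname{tr}(\sigma Z\log Z)$ [5].

For channels whose Choi matrices satisfy $J^{\mathcal N}\ll J^{\mathcal M}$, one sets
$$
\mathbf D(\mathcal N\|\mathcal M)=\sup_\omega\mathbf D\big(\omega^{1/2}J^{\mathcal N}\omega^{1/2}\,\big\|\,\omega^{1/2}J^{\mathcal M}\omega^{1/2}\big),\tag{1}
$$
where $\omega$ ranges over the states of the input system. We call $\mathbf D$ *subadditive for channels* if, for all such pairs,
$$
\mathbf D(\mathcal N_1\otimes\mathcal N_2\|\mathcal M_1\otimes\mathcal M_2)\le\mathbf D(\mathcal N_1\|\mathcal M_1)+\mathbf D(\mathcal N_2\|\mathcal M_2).\tag{2}
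$$
This property makes (1) a single-letter bound on many channel uses. It follows from two applications of the *chain rule*
$$
\mathbf D\big((\mathcal I\otimes\mathcal N)(\rho)\,\|\,(\mathcal I\otimes\mathcal M)(\sigma)\big)\le\mathbf D(\rho\|\sigma)+\mathbf D(\mathcal N\|\mathcal M).\tag{3}
$$

The Umegaki relative entropy violates (2) [6]. The geometric divergence satisfies (3) for $\alpha\in(0,2]$ [7, 8, 9], but it is the largest divergence of its order and so gives the weakest bounds. Fawzi and Fawzi [1] showed that $D^\#_\alpha$ satisfies (2) and (3) while being small enough to regularize to $\widetilde D_\alpha$. They presented it as a tool, and its definition gives no reason to expect it to be optimal. We ask whether some other construction gives a smaller divergence that still satisfies (2).

**Contributions.** We show that none does, and that the geometric mean in the definition of $Q^\#_\alpha$ can be derived from (2). Call $\mathbf D$ *quasiconcave* if
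$$
\mathbf D\big(\lambda\rho_0\oplus(1-\lambda)\rho_1\,\|\,\lambda\sigma_0\oplus(1-\lambda)\sigma_1\big)\ge\min_i\mathbf D(\rho_i\|\sigma_i)\qquad\text{for }\lambda\in[0,1].\tag{4}
$$
This is a weak form of the usual direct-sum property, which all three examples have. For $\alpha>1$, call $\mathbf D$ *monotone* if the quantity $\mathbf Q(\rho\|\sigma)$ of Remark 1.1 is nondecreasing in $\rho$ for the semidefinite order. Both $\widetilde D_\alpha$ and $D^\#_\alpha$ are monotone.

Let $\mathbf D$ be a quantum Rényi divergence of order $\alpha$ that satisfies (2), for instance because it satisfies (3). In Section 5 we prove the following.

- If $\alpha>1$ and $\mathbf D\le D^\#_\alpha$ on all pairs, then $\mathbf D=D^\#_\alpha$. The same conclusion holds if $\alpha>1$ and $\mathbf D$ is monotone (Theorem 5.1).
- If $\alpha>1$ and $\mathbf D$ is quasiconcave, then $\mathbf D\ge D^\#_\alpha$ (Theorem 5.2). There is a continuum of such divergences at each order (Proposition 5.3).
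- If $0<\alpha\le1$, then $\mathbf D=\widehat D_\alpha$ (Theorem 5.4). Fawzi and Fawzi asked for an analogue of $D^\#_\alpha$ below order one and noted that the obvious candidate equals $\widehat D_\alpha$. By Theorem 5.4, so does every candidate that keeps (2).

Section 6 gives two applications.

- For $\alpha>1$, the supremum of $\widetilde D^{\mathrm{reg}}_\alpha(\mathcal N\|\mathcal M)-\widetilde D_\alpha(\mathcal N\|\mathcal M)$ over channels with input dimension $d$ and $J^{\mathcal N}\ll J^{\mathcal M}$ is $\frac{\log d}{\alpha-1}$ (Theorem 6.1).
- Every divergence of order $\alpha\le1$ that is subadditive on states, other than $\widehat D_\alpha$, is strictly superadditive on two copies of some pair of measurement channels (Corollary 6.2).

We mention the closest earlier work. Bergh, Salzmann and Datta [10] wrote $D^\#_\alpha$ as a minimum of $\widehat D_\alpha$ over larger first arguments and proved that it tends to $\widehat D_1$ as $\alpha\downarrow1$. Their formula, together with the reverse test of [4], shows that $D^\#_\alpha$ is the largest monotone divergence. Our results supply the lower bounds. Gour [11] observed that the geometric divergences and the max-relative entropy were the only channel relative entropies known to be fully additive.

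More recently, Xu and Fang [12] proved that the Umegaki channel divergence is generically nonadditive. They also gave a two-copy additivity criterion for additive divergences satisfying differentiability and concavity conditions. Roy [13] characterized the quantum Rényi divergences that are additive on faithful states, a class that does not contain $D^\#_\alpha$. Frenkel, Mosonyi, Vrana and Weiner [14] characterized the geometric mean of two operators through tensor powers, and we use a simple form of their principle.

**Remark 1.1** (Unnormalized arguments). For $\alpha\neq1$ and nonzero positive semidefinite $\rho\ll\sigma$, we put
$$
\mathbf Q(\rho\|\sigma)=(\operatorname{tr}\rho)^\alpha(\operatorname{tr}\sigma)^{1-\alpha}\,2^{(\alpha-1)\mathbf D(\rho/\operatorname{tr}\rho\,\|\,\sigma/\operatorname{tr}\sigma)}.
$$
This agrees with the formulas for $\widetilde Q_\alpha$, $\widehat Q_\alpha$ and $Q^\#_\alpha$. For $\alpha=1$, states $\rho\ll\sigma$ and $t>0$, we put $\mathbf D(\rho\|t\sigma)=\mathbf D(\rho\|\sigma)-\log t$. These conventions place no condition on $\mathbf D$.

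### 1.1 Notation

Hilbert spaces are finite dimensional and logarithms are to base 2. The relation $\rho\ll\sigma$ denotes inclusion of supports, and inverses are taken on the support. We write $A>0$ for positive definite $A$, $\|A\|_\infty$ for the operator norm, and $\langle A\rangle_v=\langle v|A|v\rangle$. Channels are completely positive and trace preserving, and Choi matrices are unnormalized. A *replacer* is a channel with constant output. Data processing makes $\mathbf D$ invariant under isometries, so we may always restrict to the support of $\sigma$.

## 2 Geometric means and tensor powers

For $A>0$ and $\beta\in(0,1)$, the weighted geometric mean is $A\#_\beta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\beta A^{1/2}$. It extends to singular $A$ by decreasing limits and satisfies the transformer inequality $K(A\#_\beta B)K^*\le(KAK^*)\#_\beta(KBK^*)$; see [1, Section 2].

For $\alpha>1$ and $B>0$, let $\mathcal L_B$ be the derivative of $G\mapsto G^{1/\alpha}$ at $G=B^\alpha$. In an eigenbasis of $B$ it multiplies the $(i,j)$ entry by $(b_i-b_j)/(b_i^\alpha-b_j^\alpha)$, read as $b_i^{1-\alpha}/\alpha$ when $b_i=b_j$ [15, Chapter V]. Thus $\mathcal L_B$ is self-adjoint for the trace inner product and $\mathcal L_{B\otimes I}=\mathcal L_B\otimes\mathcal I$. It depends continuously on $B$, and its inverse is the derivative of $B\mapsto B^\alpha$. It is a positive map because $t^{1/\alpha}$ is operator monotone.

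The equality in the next lemma is the formula of [10].

**Lemma 2.1.** *Let $\alpha>1$ and $Z,\tau\ge0$. Then*
$$
Q^\#_\alpha(\tau^{1/2}Z\tau^{1/2}\|\tau)\le\inf_{B\ge Z}\operatorname{tr}(\tau B^\alpha).\tag{5}
$$
*If $\tau>0$, equality holds and the infimum is attained. If $Z>0$ and $B$ attains the infimum for some $\tau\ge0$, then $\tau=\mathcal L_B(X)$ for an operator $X\ge0$ with $(B-Z)X=0$.*

*Proof.* For $B\ge Z$, put $A=\tau^{1/2}B^\alpha\tau^{1/2}$. Since $B=I\#_{1/\alpha}B^\alpha$, the transformer inequality gives $\tau^{1/2}Z\tau^{1/2}\le\tau\#_{1/\alpha}A$. This proves (5). If $\tau>0$, the map $B\mapsto A$ is a bijection between the two feasible sets, and the objective has compact sublevel sets.

For the last claim, the gradient of the objective at $B$ is $X=\mathcal L_B^{-1}(\tau)$. Every positive semidefinite direction is feasible, so $X\ge0$. The direction $Z-B$ is also feasible, so $\operatorname{tr}(X(B-Z))\le0$. As both factors are positive semidefinite, their product vanishes. ∎

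The next lemma is a case of the maximality of the geometric mean found in [14]. This case has a short proof by pinching.

**Lemma 2.2.** *Let $A,C>0$ act on $E$ and let $\beta\in(0,1)$. If $\langle A^{\otimes n}\rangle_v\le\langle C^{\otimes n}\rangle_v^\beta$ for all $n$ and all unit vectors $v\in E^{\otimes n}$, then $A\le C^\beta$.*

*Proof.* Let $\Pi_\lambda$ be the spectral projectors of $C^{\otimes n}$. There are at most $(n+1)^{\dim E}$ of them. Taking $v$ in the range of $\Pi_\lambda$ gives $\Pi_\lambda A^{\otimes n}\Pi_\lambda\le\lambda^\beta\Pi_\lambda$. By the pinching inequality [16, Chapter 2],
$$
A^{\otimes n}\le(n+1)^{\dim E}\,(C^\beta)^{\otimes n}.
$$
Hence $\|C^{-\beta/2}AC^{-\beta/2}\|_\infty^n\le(n+1)^{\dim E}$ for all $n$, and the norm is at most 1. ∎

At order one we need a logarithmic version. We write $G_i$ for $G$ acting on the $i$-th tensor factor.

**Lemma 2.3.** *Let $Z>0$ and let $G$ be Hermitian. If $-\log\langle Z^{\otimes n}\rangle_v\le\sum_{i=1}^n\langle G_i\rangle_v$ for all $n$ and all unit vectors $v$, then $-\log Z\le G$.*

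*Proof.* Fix a unit vector $u$ and $\delta>0$. Project $u^{\otimes n}$ onto the eigenspaces of $Z^{\otimes n}$ with eigenvalue at most $2^{n(\langle\log Z\rangle_u+\delta)}$, and normalize the result to a unit vector $v_n$. The law of large numbers gives $\|v_n-u^{\otimes n}\|\to0$. Since $\frac1n\sum_iG_i$ has norm at most $\|G\|_\infty$, it follows that $\frac1n\sum_i\langle G_i\rangle_{v_n}\to\langle G\rangle_u$. The hypothesis therefore gives $-\langle\log Z\rangle_u-\delta\le\langle G\rangle_u$. ∎

## 3 Properties for states

From now on $\mathbf D$ is a quantum Rényi divergence of order $\alpha$. We use only two consequences of (2). States are channels with one-dimensional input, so (2) implies
$$
\mathbf D(\rho\otimes p\|\sigma\otimes q)\le\mathbf D(\rho\|\sigma)+D_\alpha(p\|q)\tag{P1}
$$
for probability vectors $p\ll q$, viewed as diagonal states. We assume (P1) throughout this section.

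**Lemma 3.1.** *Let $\rho\ll\sigma$ be states, $\Lambda_x$ channels, $p$ a probability vector, and $q$ a nonnegative vector with $p\ll q$. If two states satisfy*
$$
\rho'=\sum_xp_x\Lambda_x(\rho),\qquad\sigma'\ge\sum_xq_x\Lambda_x(\sigma),
$$
*then $\mathbf D(\rho'\|\sigma')\le\mathbf D(\rho\|\sigma)+D_\alpha(p\|q)$.*

*Proof.* If the second relation is not an equality, add a symbol with $p$-weight $0$ and $q$-weight $1-\sum_xq_x$. Let its channel be the replacer that outputs the normalized difference of the two sides. This does not change $D_\alpha(p\|q)$. The channel that reads $x$ and applies $\Lambda_x$ now maps $(\rho\otimes p,\sigma\otimes q)$ to $(\rho',\sigma')$. Apply data processing and (P1). ∎

This gives all the continuity we need. The argument is similar to that of Gour and Tomamichel [17] for additive divergences.

**Lemma 3.2.** *$\mathbf D$ is upper semicontinuous at every pair of invertible states.*

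*Proof.* Let $\rho,\sigma>0$, let $m$ be the least eigenvalue of $\sigma$, and fix $\eta\in(0,\frac12)$. All states $\rho',\sigma'$ close enough to $\rho,\sigma$ satisfy $\rho'\ge(1-\eta)\rho$ and $\sigma'\ge(1-\eta)\sigma$. So there is a state $\xi$ with
$$
\rho'=(1-\eta)\rho+\eta\xi,\qquad\sigma'\ge(1-2\eta)\sigma+\eta m\xi.
$$
Lemma 3.1, with the identity channel and a replacer, bounds $\mathbf D(\rho'\|\sigma')-\mathbf D(\rho\|\sigma)$ by $D_\alpha\big((1-\eta,\eta)\|(1-2\eta,\eta m)\big)$. This tends to 0 with $\eta$. ∎

We study $\mathbf D$ by fixing an operator $Z>0$ and varying a state $\tau$. Define
$$
\phi_Z(\tau)=\begin{cases}\mathbf Q(\tau^{1/2}Z\tau^{1/2}\|\tau)&\alpha\ne1,\\ \mathbf D(\tau\|\tau^{1/2}Z\tau^{1/2})&\alpha=1,\end{cases}
\qquad
f_\alpha(z)=\begin{cases}z^\alpha&\alpha\ne1,\\-\log z&\alpha=1.\end{cases}
$$
For $\alpha\ne1$, the function $\phi_Z$ is defined for all nonzero $\tau\ge0$ and is homogeneous of degree one.

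**Lemma 3.3.** *Let $Z>0$ act on $E$.*

*(a) For every state $\tau$, we have $\phi_Z(\tau)\le\operatorname{tr}(\tau f_\alpha(Z))$ if $\alpha\ge1$, and the reverse inequality if $\alpha<1$.*

*(b) Let $\tau_0$ be a state on $E\otimes E'$ whose marginal $\theta$ on $E$ is invertible, and let $\eta>0$. For all states $\tau$ in a neighbourhood of $\tau_0$, we have $\phi_{Z\otimes I}(\tau)\le\phi_Z(\theta)+\eta$ if $\alpha\ge1$, and $\phi_{Z\otimes I}(\tau)\ge\phi_Z(\theta)-\eta$ if $\alpha<1$.*

*Proof.* (a) We use Matsumoto's reverse test [4]. Let $Z=\sum_zzP_z$ be the spectral decomposition. Consider the channel that, on the symbol $z$, prepares the state proportional to $\tau^{1/2}P_z\tau^{1/2}$. It maps the vectors $(z\operatorname{tr}(\tau P_z))_z$ and $(\operatorname{tr}(\tau P_z))_z$ to $\tau^{1/2}Z\tau^{1/2}$ and $\tau$. Apply data processing, noting that $\mathbf Q$ is a decreasing function of $\mathbf D$ when $\alpha<1$.

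(b) Near $\tau_0$ the marginal $\tau_E$ is invertible. The Petz map $W\mapsto\tau^{1/2}(\tau_E^{-1/2}W\tau_E^{-1/2}\otimes I)\tau^{1/2}$ is then a channel. It sends $\tau_E$ to $\tau$ and $\tau_E^{1/2}Z\tau_E^{1/2}$ to $\tau^{1/2}(Z\otimes I)\tau^{1/2}$. Hence $\phi_{Z\otimes I}(\tau)\le\phi_Z(\tau_E)$ for $\alpha\ge1$, with the reverse inequality for $\alpha<1$. Now apply Lemma 3.2 as $\tau_E\to\theta$. ∎

The reverse test also works for singular $Z$ and gives $\mathbf D\le\widehat D_\alpha$ on all pairs $\rho\ll\sigma$ [4]. Part (b) will let us move a deficit of $\mathbf D$ at one pair to a point of a larger state space where a linear functional can detect it.

## 4 Properties for measurement channels

A *measurement channel* on $E$ has a Choi matrix of the form $\bigoplus_yN_y$, with $N_y\ge0$ and $\sum_yN_y=I$. Given two such channels and a unit vector $u\in E^{\otimes n}$, put
$$
p_u(y)=\langle N_{y_1}\otimes\dots\otimes N_{y_n}\rangle_u,\qquad q_u(y)=\langle M_{y_1}\otimes\dots\otimes M_{y_n}\rangle_u,
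$$
and define
$$
R_\alpha(\mathcal N\|\mathcal M)=\sup_{n,u}\frac1nD_\alpha(p_u\|q_u).
$$
This quantity does not depend on $\mathbf D$, and it is finite when $J^{\mathcal N}\ll J^{\mathcal M}$. The choice $\omega=|u\rangle\langle u|$ in (1) gives commuting outputs, so $D_\alpha(p_u\|q_u)\le\mathbf D(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})$. Our second consequence of (2) is therefore
$$
R_\alpha(\mathcal N\|\mathcal M)\le\mathbf D(\mathcal N\|\mathcal M)\quad\text{for all measurement channels with }J^{\mathcal N}\ll J^{\mathcal M}.\tag{P2}
$$

We test (P2) on channels with three outcomes. Given $0\le N_0\le I$, $0<M_0\le I/2$ and $c\in(0,\frac12]$, we set
$$
N_1=I-N_0,\quad N_2=0,\qquad M_1=cN_1,\quad M_2=I-M_0-M_1.\tag{6}
$$
These are measurement channels with $J^{\mathcal N}\ll J^{\mathcal M}$.

To describe their outputs when $\alpha\ne1$, fix $Z>0$ and $a,b>0$, and put $s=a^\alpha b^{1-\alpha}$. On the convex set
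$$
\mathcal T=\{\tau\ge0:\ a\operatorname{tr}(\tau Z)\le1,\ b\operatorname{tr}\tau\le\tfrac12\},
$$
define $r=1-a\operatorname{tr}(\tau Z)$ and the states
$$
\rho_\tau=a\,\tau^{1/2}Z\tau^{1/2}\oplus r\oplus0,\qquad\sigma_\tau=b\,\tau\oplus cr\oplus(1-b\operatorname{tr}\tau-cr)\tag{7}
$$
on $E\oplus\mathbb C\oplus\mathbb C$.

**Lemma 4.1.** *Let $\alpha\ne1$, and let $G$ satisfy $G\ge aZ$ and $G\ge2bI$. Define $\mathcal N,\mathcal M$ by (6) with $N_0=aG^{-1/2}ZG^{-1/2}$ and $M_0=bG^{-1}$.*

*(a) $\mathbf D(\mathcal N\|\mathcal M)\le\sup\{\mathbf D(\rho_\tau\|\sigma_\tau):\tau\ge0,\ \operatorname{tr}(G\tau)=1\}$, and every such $\tau$ lies in $\mathcal T$.*

*(b) For a unit vector $v\in E^{\otimes n}$, let $u$ be the unit vector proportional to $(G^{1/2})^{\otimes n}v$. Then*
$$
p_u(0^n)^\alpha q_u(0^n)^{1-\alpha}=s^n\,\frac{\langle Z^{\otimes n}\rangle_v^\alpha}{\langle G^{\otimes n}\rangle_v}.
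$$

*(c) If $\alpha>1$, then $Z\le(\mu G)^{1/\alpha}$ with $\mu=s^{-1}2^{(\alpha-1)R_\alpha(\mathcal N\|\mathcal M)}$.*

*Proof.* (a) Membership in $\mathcal T$ follows from the two conditions on $G$. For a state $\omega$, take a polar decomposition $\omega^{1/2}G^{-1/2}=U\tau^{1/2}$ with $U$ unitary. Then $\tau=G^{-1/2}\omega G^{-1/2}$, so $\operatorname{tr}(G\tau)=1$. The pair in (1) is obtained from $(\rho_\tau,\sigma_\tau)$ by a channel. This channel conjugates the first block by $U$, and on the two scalar blocks it prepares the states proportional to $\omega^{1/2}N_1\omega^{1/2}$ and $\omega^{1/2}M_2\omega^{1/2}$.

(b) We have $p_u(0^n)=a^n\langle Z^{\otimes n}\rangle_v/\langle G^{\otimes n}\rangle_v$ and $q_u(0^n)=b^n/\langle G^{\otimes n}\rangle_v$.

(c) The term in (b) is at most the full sum $2^{(\alpha-1)D_\alpha(p_u\|q_u)}\le(s\mu)^n$. Hence $\langle Z^{\otimes n}\rangle_v\le\langle(\mu G)^{\otimes n}\rangle_v^{1/\alpha}$, and Lemma 2.2 applies. ∎

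The next result is the main step. It turns any linear bound on $\phi_Z$ into an operator inequality.

**Proposition 4.2.** *Suppose that $\mathbf D$ satisfies (P1) and (P2), and let $Z>0$.*

*(a) If $\alpha>1$, $G>0$, and $\phi_Z(\tau)\le\operatorname{tr}(G\tau)$ for all states $\tau$, then $Z\le G^{1/\alpha}$.*

*(b) If $\alpha<1$, $G>0$, and $\phi_Z(\tau)\ge\operatorname{tr}(G\tau)$ for all states $\tau$, then $G\le Z^\alpha$.*

*(c) If $\alpha=1$, $G$ is Hermitian, and $\phi_Z(\tau)\le\operatorname{tr}(G\tau)$ for all states $\tau$, then $-\log Z\le G$.*

*Proof.* For (a) and (b), take $a,b$ small enough for Lemma 4.1 and use the channels defined there. Let $\operatorname{tr}(G\tau)=1$, and let $\bar\rho,\bar\sigma$ be the normalizations of $\tau^{1/2}Z\tau^{1/2}$ and $\tau$. Lemma 3.1, applied with the inclusion of the first block and a replacer, gives
$$
\mathbf D(\rho_\tau\|\sigma_\tau)\le\mathbf D(\bar\rho\|\bar\sigma)+D_\alpha\big((a\operatorname{tr}(\tau Z),r)\,\|\,(b\operatorname{tr}\tau,cr)\big).
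$$
By Remark 1.1, this reads
$$
\mathbf D(\rho_\tau\|\sigma_\tau)\le\frac1{\alpha-1}\log\Big(s\,\phi_Z(\tau)+rc^{1-\alpha}\,\mathbf Q(\bar\rho\|\bar\sigma)\Big).\tag{8}
$$

(a) Take $c=\frac12$. By Lemma 3.3(a), $\mathbf Q(\bar\rho\|\bar\sigma)\le\|Z\|_\infty^\alpha\|Z^{-1}\|_\infty^\alpha$. Since $\phi_Z(\tau)\le1$, the argument of the logarithm in (8) is at most $s+C$, where $C$ depends only on $Z$ and $\alpha$. Lemma 4.1(a) and (P2) give $\mu\le1+C/s$. By Lemma 4.1(c),
$$
Z\le(1+C/s)^{1/\alpha}\,G^{1/\alpha}.
$$
Now let $b\to0$ with $a$ fixed, so that $s\to\infty$.

(b) Here $\phi_Z(\tau)\ge1$ and $\alpha-1<0$, so (8) and Lemma 4.1(a) give $\mathbf D(\mathcal N\|\mathcal M)\le\frac1{\alpha-1}\log s$. By (P2), $\sum_yp_u(y)^\alpha q_u(y)^{1-\alpha}\ge s^n$ for all $n$ and $u$. A string containing the outcome 2 has $p_u(y)=0$, and a string containing the outcome 1 has $q_u(y)\le c$. Lemma 4.1(b) therefore gives
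$$
s^n\le s^n\frac{\langle Z^{\otimes n}\rangle_v^\alpha}{\langle G^{\otimes n}\rangle_v}+2^nc^{1-\alpha}.
$$
Letting $c\to0$, we obtain $\langle G^{\otimes n}\rangle_v\le\langle Z^{\otimes n}\rangle_v^\alpha$. Apply Lemma 2.2.

(c) Put $g=\|G\|_\infty$, $F=gI-G\ge0$ and $k=\|F\|_\infty$. Let $m$ be the least eigenvalue of $Z$, and fix $b>0$ with $bZ\le I/2$. For small $\varepsilon>0$, use (6) with
$$
N_0=I-\varepsilon F,\qquad M_0=bZ,\qquad c=2^{-1/\varepsilon}.
$$
The outcome 1 is rare but very informative, and its contribution cancels the dependence of $\operatorname{tr}(G\omega)$ on the input $\omega$.

We first bound a single use. For a state $\omega$, put $\xi=\omega^{1/2}(kI-F)\omega^{1/2}$, so that $0\le m\xi\le k\,\omega^{1/2}Z\omega^{1/2}$. The blocks for the outcome 0 satisfy
$$
\omega^{1/2}N_0\omega^{1/2}=(1-\varepsilon k)\,\omega+\varepsilon\xi,\qquad
\omega^{1/2}M_0\omega^{1/2}\ge b(1-\varepsilon k)\,\omega^{1/2}Z\omega^{1/2}+\varepsilon bm\,\xi.
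$$
Apply Lemma 3.1 to the states $\omega$ and $\omega^{1/2}Z\omega^{1/2}/\operatorname{tr}(\omega Z)$, whose divergence is $\phi_Z(\omega)+\log\operatorname{tr}(\omega Z)$. We use three symbols:

- the inclusion of block 0, with $p_x=1-\varepsilon k$ and $q_x=b\operatorname{tr}(\omega Z)\,p_x$;
- a replacer for the term $\xi$, with $p_x=\varepsilon\operatorname{tr}\xi$ and $q_x=bm\,p_x$;
- a replacer for block 1, with $p_x=\varepsilon\operatorname{tr}(\omega F)$ and $q_x=c\,p_x$.

The divergence of the output pair is thus at most $\phi_Z(\omega)-\log b+\operatorname{tr}(\omega F)+O(\varepsilon)$, uniformly in $\omega$. By the hypothesis on $\phi_Z$,
$$
\mathbf D(\mathcal N\|\mathcal M)\le g-\log b+O(\varepsilon).\tag{9}
$$

Now fix $n$ and a unit vector $v\in E^{\otimes n}$. A string with $j$ ones has $q_v(y)\le2^{-j/\varepsilon}$, and the expected number of ones under $p_v$ is $\varepsilon\sum_i\langle F_i\rangle_v$. With $H$ the Shannon entropy, it follows that
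$$
D_1(p_v\|q_v)\ge-H(p_v)-p_v(0^n)\log\big(b^n\langle Z^{\otimes n}\rangle_v\big)+\sum_i\langle F_i\rangle_v.
$$
As $\varepsilon\to0$, we have $p_v(0^n)\to1$ and $H(p_v)\to0$. Comparing with (9) through (P2) gives
$$
-\log\langle Z^{\otimes n}\rangle_v\le ng-\sum_i\langle F_i\rangle_v=\sum_i\langle G_i\rangle_v.
$$
Apply Lemma 2.3. ∎

**Remark 4.3.** The conclusion of (a) is the constraint $Z\le I\#_{1/\alpha}G$ that defines $Q^\#_\alpha$. It is weaker than $Z^\alpha\le G$, because $t^\alpha$ is not operator monotone. In (b) and (c), by contrast, $G$ is compared with $f_\alpha(Z)$ itself. This is why the answer changes at order one.

## 5 Characterizations

The theorems below assume at most (P1) and (P2) in place of (2). They therefore apply when $\mathbf D$ satisfies (2) or (3).

To prove a lower bound on $\mathbf D(\rho\|\sigma)$, we may assume that both states are invertible. Indeed, restrict to the support of $\sigma$ and put $\rho^{(t)}=(1-t)\rho+t\sigma$. Data processing gives $\mathbf D(\rho^{(t)}\|\sigma)\le\mathbf D(\rho\|\sigma)$. On the other hand, $Q^\#_\alpha(\rho^{(t)}\|\sigma)\ge(1-t)^\alpha Q^\#_\alpha(\rho\|\sigma)$, and $\widehat D_\alpha(\rho^{(t)}\|\sigma)\to\widehat D_\alpha(\rho\|\sigma)$ as $t\downarrow0$.

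### 5.1 Minimality and uniqueness of the # divergence

Recall that $D^\#_\alpha$ is a quantum Rényi divergence satisfying (2), (3) and (4) [1, Propositions 3.2, 3.6, 4.5 and Corollary 4.3]. It is monotone by its definition.

**Theorem 5.1.** *Let $\mathbf D$ be a quantum Rényi divergence of order $\alpha>1$ satisfying (P1) and (P2). If $\mathbf D\le D^\#_\alpha$ on all pairs, or if $\mathbf D$ is monotone, then $\mathbf D=D^\#_\alpha$.*

*Proof.* Let $\sigma>0$ and $Z=\sigma^{-1/2}\rho\sigma^{-1/2}$. If $\mathbf D$ is monotone, then Lemma 3.3(a) gives $\mathbf Q(\rho\|\sigma)\le\phi_B(\sigma)\le\operatorname{tr}(\sigma B^\alpha)$ for every invertible $B\ge Z$. Hence $\mathbf D\le D^\#_\alpha$ by Lemma 2.1, and it suffices to treat the first hypothesis.

Suppose that $\mathbf Q(\rho\|\sigma)<q_1<q_2<Q^\#_\alpha(\rho\|\sigma)$ for some invertible states and some numbers $q_1,q_2$. We construct a linear upper bound that contradicts Proposition 4.2(a).

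Let $B\ge Z$ minimize $\operatorname{tr}(\sigma B^\alpha)$. By Lemma 2.1, $\sigma=\mathcal L_B(X)$ with $X\ge0$ and $(B-Z)X=0$. Choose a purification $x\in E\otimes E'$ of the multiplier $X$, and let $P$ be the projector onto $x^\perp$. For $\delta\ge0$, put
$$
Z'=Z\otimes I,\qquad B_\delta=B\otimes I+\delta P,\qquad\tau_\delta=\frac{\mathcal L_{B_\delta}(|x\rangle\langle x|)}{\operatorname{tr}\mathcal L_{B_\delta}(|x\rangle\langle x|)}.
$$
Since $\mathcal L_{B_\delta}$ is positive and invertible, $\tau_\delta$ is a state, and it depends continuously on $\delta$. The marginal of $\tau_0$ on $E$ is $\mathcal L_B(X)=\sigma$. In particular, $\operatorname{tr}(\tau_0B_0^\alpha)=Q^\#_\alpha(\rho\|\sigma)$.

By Lemma 3.3(b) and continuity, there are an open neighbourhood $\mathcal U$ of $\tau_0$ in the state space and a number $\delta>0$ such that $\tau_\delta\in\mathcal U$ and
$$
\phi_{Z'}(\tau)\le q_1<q_2\le\operatorname{tr}(\tau B_\delta^\alpha)\qquad\text{for all }\tau\in\mathcal U.\tag{10}
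$$
Fix this $\delta$. The operator $B_\delta-Z'$ is positive semidefinite with kernel $\mathbb Cx$. By the last part of Lemma 2.1, $B_\delta$ can minimize $\operatorname{tr}(\tau C^\alpha)$ over $C\ge Z'$ only for the state $\tau=\tau_\delta$.

So each state $\tau\notin\mathcal U$ admits an operator $C\ge Z'$ with $\operatorname{tr}(\tau C^\alpha)<\operatorname{tr}(\tau B_\delta^\alpha)$. The hypothesis $\mathbf D\le D^\#_\alpha$ and (5) give $\phi_{Z'}(\tau')\le\operatorname{tr}(\tau'C^\alpha)$ for all states $\tau'$. Together with (10), this shows that every state has a neighbourhood on which $\phi_{Z'}(\cdot)/\operatorname{tr}(\,\cdot\,B_\delta^\alpha)$ is bounded by a constant smaller than 1.

By compactness, there is $\kappa\in(0,1)$ with $\phi_{Z'}(\tau)\le\kappa\operatorname{tr}(\tau B_\delta^\alpha)$ for all states $\tau$. Proposition 4.2(a) gives $Z'\le\kappa^{1/\alpha}B_\delta$. This contradicts $\langle Z'\rangle_x=\langle B_\delta\rangle_x>0$. ∎

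### 5.2 The smallest quasiconcave divergence

For quasiconcave $\mathbf D$ we need no prior comparison with $D^\#_\alpha$, and the result is quantitative. If $\mathbf D$ falls below $D^\#_\alpha$ at one pair of states, then (P2) fails by essentially the same amount.

**Theorem 5.2.** *Let $\mathbf D$ be a quasiconcave quantum Rényi divergence of order $\alpha>1$ satisfying (P1). For all states $\rho$ and $\sigma>0$ on $E$ and every $\varepsilon>0$, there are three-outcome measurement channels on $E$ with $J^{\mathcal N}\ll J^{\mathcal M}$ and*
$$
R_\alpha(\mathcal N\|\mathcal M)-\mathbf D(\mathcal N\|\mathcal M)\ge D^\#_\alpha(\rho\|\sigma)-\mathbf D(\rho\|\sigma)-\varepsilon.
$$
*In particular, if $\mathbf D$ also satisfies (P2), then $\mathbf D\ge D^\#_\alpha$.*

*Proof.* We may assume $\rho>0$. Put $Z=\sigma^{-1/2}\rho\sigma^{-1/2}$ and fix $\eta>0$. In (7), take $c=\frac12$, a number $a\le\frac14$ with $aZ\le\eta I$, and a number $b\le\min\{\frac18,\frac\eta2\}$.

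We first show that $\tau\mapsto\mathbf D(\rho_\tau\|\sigma_\tau)$ is quasiconcave on $\mathcal T$. The state $\sigma_\tau$ is affine in $\tau$, and
$$
\rho_\tau=\sigma_\tau^{1/2}\big(\tfrac abZ\oplus2\oplus0\big)\sigma_\tau^{1/2}.
$$
Given a convex combination $\tau=\lambda_0\tau_0+\lambda_1\tau_1$, consider the instrument with Kraus operators $(\lambda_i\sigma_{\tau_i})^{1/2}\sigma_\tau^{-1/2}$ on the support of $\sigma_\tau$. It maps $(\rho_\tau,\sigma_\tau)$ to $\big(\bigoplus_i\lambda_i\rho_{\tau_i},\bigoplus_i\lambda_i\sigma_{\tau_i}\big)$. Data processing and (4) prove the claim.

Next we bound this function for $0\le\tau\le\sigma$. Such $\tau$ lie in $\mathcal T$, and $K=\tau^{1/2}\sigma^{-1/2}$ is a contraction. Define the channel
$$
\Lambda_0(W)=KWK^*\oplus\operatorname{tr}\big((I-K^*K)W\big)\oplus0,
$$
and let $\Lambda_1$ be the replacer with output $0\oplus1\oplus0$. Since $r/2\ge(1-a)/2\ge b+\frac14$, we have
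$$
\rho_\tau=a\Lambda_0(\rho)+(1-a)\Lambda_1(\rho),\qquad\sigma_\tau\ge b\Lambda_0(\sigma)+\tfrac14\Lambda_1(\sigma).
$$
Lemma 3.1 gives
$$
\mathbf D(\rho_\tau\|\sigma_\tau)\le\gamma:=\mathbf D(\rho\|\sigma)+\frac1{\alpha-1}\log\big(s+4^{\alpha-1}\big).
$$

The set $\mathcal S=\{\tau\in\mathcal T:\mathbf D(\rho_\tau\|\sigma_\tau)>\gamma\}$ is therefore convex and disjoint from the convex set of Hermitian operators $T\le\sigma$. If $\mathcal S$ is nonempty, separate the two sets by a nonzero functional $\operatorname{tr}(G_0\,\cdot)$. This functional is bounded above on $\{T\le\sigma\}$, so $G_0\ge0$. After rescaling,
$$
\operatorname{tr}(G_0\sigma)=1\le\operatorname{tr}(G_0\tau)\qquad\text{for all }\tau\in\mathcal S.
$$
If $\mathcal S$ is empty, take $G_0=I$.

Apply Lemma 4.1 with $G=G_0+\eta I$. If $\tau\ge0$ and $\operatorname{tr}(G\tau)=1$, then $\operatorname{tr}(G_0\tau)<1$, so $\tau\notin\mathcal S$. Part (a) of the lemma gives $\mathbf D(\mathcal N\|\mathcal M)\le\gamma$. Part (c) and Lemma 2.1 give $Q^\#_\alpha(\rho\|\sigma)\le\mu\operatorname{tr}(\sigma G)=\mu(1+\eta)$. Combining the two bounds,
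$$
R_\alpha(\mathcal N\|\mathcal M)-\mathbf D(\mathcal N\|\mathcal M)\ge D^\#_\alpha(\rho\|\sigma)-\mathbf D(\rho\|\sigma)-\frac{\log\big((1+\eta)(1+4^{\alpha-1}/s)\big)}{\alpha-1}.
$$
The last fraction is at most $\varepsilon$ once $\eta$, and then $b$, are small enough. ∎

For $\alpha>1$, properties (2) and (4) alone do not determine the divergence. For $\beta\in[1,2]$ and $\rho\ll\sigma$, write $\sigma\#_\beta\rho=\sigma^{1/2}(\sigma^{-1/2}\rho\sigma^{-1/2})^\beta\sigma^{1/2}$.

**Proposition 5.3.** *Let $\alpha>1$. For $\beta\in[1,2]$ with $\beta<\alpha$, the functions*
$$
\mathbf D_{\alpha,\beta}(\rho\|\sigma)=\frac1{\alpha-1}\log Q^\#_{\alpha/\beta}(\sigma\#_\beta\rho\,\|\,\sigma)
$$
*are pairwise distinct quantum Rényi divergences of order $\alpha$ satisfying (2) and (4).*

*Proof.* The commuting case and (4) follow from the corresponding properties of $Q^\#_{\alpha/\beta}$. Since $t^\beta$ is operator convex, every completely positive map $\Lambda$ satisfies [4, 18]
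$$
\Lambda(\sigma)\#_\beta\Lambda(\rho)\le\Lambda(\sigma\#_\beta\rho).\tag{11}
$$
Together with monotonicity and data processing for $Q^\#_{\alpha/\beta}$, this gives data processing for $\mathbf D_{\alpha,\beta}$.

Let $\mathcal K$ be the completely positive map with Choi matrix $J^{\mathcal M}\#_\beta J^{\mathcal N}$. Apply (11) to conjugation by $\omega^{1/2}$, noting that it is an equality when $\omega$ is invertible. Invertible $\omega$ suffice in the supremum defining $Q^\#_{\alpha/\beta}(\mathcal K\|\mathcal M)$ [1, proof of Theorem 4.1]. Hence
$$
\mathbf D_{\alpha,\beta}(\mathcal N\|\mathcal M)=\frac1{\alpha-1}\log Q^\#_{\alpha/\beta}(\mathcal K\|\mathcal M).
$$
The construction of $\mathcal K$ respects tensor products, so (2) follows from [1, Corollary 4.3].

Finally, let $\sigma>0$ and $\rho=|v\rangle\langle v|$, where $v$ is not an eigenvector of $\sigma$. Then $\sigma\#_\beta\rho=\langle\sigma^{-1}\rangle_v^{\beta-1}\rho$. By [1, Proposition 3.4], the regularization of $(\alpha-1)\mathbf D_{\alpha,\beta}$ at this pair is
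$$
\alpha\log\langle\sigma^{-1}\rangle_v+\frac\alpha\beta\log\frac{\langle\sigma^{\beta/\alpha-1}\rangle_v}{\langle\sigma^{-1}\rangle_v}.
$$
The second term is the logarithm of a power mean of order $\beta/\alpha$ of a nonconstant random variable. It is strictly increasing in $\beta$. ∎

### 5.3 Orders at most one

**Theorem 5.4.** *Let $0<\alpha\le1$. The only quantum Rényi divergence of order $\alpha$ that satisfies (P1) and (P2) is $\widehat D_\alpha$. In particular, $\widehat D_\alpha$ is the only one that is subadditive for channels, and the only one with the chain rule (3).*

*Proof.* The divergence $\widehat D_\alpha$ satisfies (3) [7, 8], and every $\mathbf D$ is at most $\widehat D_\alpha$. Suppose that $\mathbf D$ satisfies (P1) and (P2) and that $\mathbf D(\rho\|\sigma)<\widehat D_\alpha(\rho\|\sigma)$ for some invertible states. Put
$$
(\theta,Z)=(\sigma,\sigma^{-1/2}\rho\sigma^{-1/2})\ \text{ if }\alpha<1,\qquad(\theta,Z)=(\rho,\rho^{-1/2}\sigma\rho^{-1/2})\ \text{ if }\alpha=1.
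$$
Then $\operatorname{tr}(\theta f_\alpha(Z))$ equals $\widehat Q_\alpha(\rho\|\sigma)$ in the first case and $\widehat D_1(\rho\|\sigma)$ in the second. So the inequality of Lemma 3.3(a) is strict at $\theta$.

Let $\psi$ be a purification of $\theta$ and put $Z'=Z\otimes I$. By Lemma 3.3(b), there are $\varepsilon,\delta\in(0,1)$ such that the inequality of Lemma 3.3(a) for $Z'$ holds with slack at least $\varepsilon$ at every state $\tau$ with $\langle\tau\rangle_\psi>1-\delta$. Define
$$
\Delta=|\psi\rangle\langle\psi|-(1-\delta)I.
$$
We have $\operatorname{tr}(\tau\Delta)\le1$ for these states and $\operatorname{tr}(\tau\Delta)\le0$ for all others. Hence the slack is at least $\varepsilon\operatorname{tr}(\tau\Delta)$ at every state.

If $\alpha<1$, decrease $\varepsilon$ so that $G=Z'^\alpha+\varepsilon\Delta$ is positive definite, and apply Proposition 4.2(b). If $\alpha=1$, apply Proposition 4.2(c) to $G=-\log Z'-\varepsilon\Delta$. In both cases we obtain $\Delta\le0$, which contradicts $\langle\Delta\rangle_\psi=\delta$. ∎

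Since $\widehat D_\alpha$ is additive on states, it equals its own regularization. Thus no divergence of order $\alpha\le1$ satisfying (2) regularizes to the sandwiched divergence or, at $\alpha=1$, to the Umegaki relative entropy.

## 6 Applications

### 6.1 The largest regularization gap of the sandwiched divergence

Write $\widetilde D^{\mathrm{reg}}_\alpha(\mathcal N\|\mathcal M)=\sup_n\frac1n\widetilde D_\alpha(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})$. Theorem 5.2 converts the gap between $D^\#_\alpha$ and $\widetilde D_\alpha$ for states into a regularization gap for channels. In the worst case this conversion is exact.

**Theorem 6.1.** *Let $\alpha>1$ and $d\ge1$. Then*
$$
\sup_{\mathcal N,\mathcal M}\Big(\widetilde D^{\mathrm{reg}}_\alpha(\mathcal N\|\mathcal M)-\widetilde D_\alpha(\mathcal N\|\mathcal M)\Big)=\sup_{\rho,\sigma}\Big(D^\#_\alpha(\rho\|\sigma)-\widetilde D_\alpha(\rho\|\sigma)\Big)=\frac{\log d}{\alpha-1}.
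$$
*The first supremum is over channels with input dimension $d$ and $J^{\mathcal N}\ll J^{\mathcal M}$, and three-outcome measurement channels suffice. The second is over states on $\mathbb C^d$ with $\sigma>0$.*

*Proof.* The sandwiched divergence is quasiconcave and satisfies (P1), and $R_\alpha\le\widetilde D_\alpha^{\mathrm{reg}}$. By Theorem 5.2, the first supremum, even when restricted to three-outcome measurements, is at least the second.

For the upper bound, note that $\widetilde Q_\alpha$ does not increase under conjugation by a contraction. To see this, complete the contraction to a two-outcome instrument and use data processing and additivity on direct sums. Every input $\omega$ for $n$ uses satisfies $\omega\le I$. Hence the value of $\widetilde Q_\alpha$ on the outputs is at most
$$
\widetilde Q_\alpha(J^{\mathcal N}\|J^{\mathcal M})^n=\Big(d\,\widetilde Q_\alpha\big(\tfrac1dJ^{\mathcal N}\|\tfrac1dJ^{\mathcal M}\big)\Big)^n\le\Big(d\,2^{(\alpha-1)\widetilde D_\alpha(\mathcal N\|\mathcal M)}\Big)^n.
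$$
So the first supremum is at most $\frac{\log d}{\alpha-1}$.

It remains to find pairs for which $Q^\#_\alpha/\widetilde Q_\alpha$ approaches $d$. This ratio does not depend on normalization. Let $e=(1,\dots,1)\in\mathbb C^d$ and $t\in(0,1)$, and put
$$
\sigma=\operatorname{diag}(t,t^2,\dots,t^d),\qquad Z=\sigma^{-\frac1{2\alpha}}|e\rangle\langle e|\sigma^{-\frac1{2\alpha}},\qquad\rho=\sigma^{1/2}Z\sigma^{1/2}.
$$
Then $\widetilde Q_\alpha(\rho\|\sigma)=d^\alpha$. Let $B\ge Z$ and $C=d\,\sigma^{-1/\alpha}$. The operator concave map $G\mapsto G^{1/\alpha}$ lies below its tangent at $C^\alpha$, so
$$
Z\le B\le\big(1-\tfrac1\alpha\big)C+\mathcal L_C(B^\alpha).
$$
Evaluate this on $w=\sigma^{\frac1{2\alpha}}e$, for which $\langle Z\rangle_w=\langle C\rangle_w=d^2$. With $A=\sigma^{1/2}B^\alpha\sigma^{1/2}$, we obtain
$$
\frac{d^2}\alpha\le\langle\mathcal L_C(B^\alpha)\rangle_w=d^{1-\alpha}\sum_{i,j}\Gamma_{ij}A_{ij}\le d^{1-\alpha}\|\Gamma\|_\infty\operatorname{tr}A.
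$$
Here $\Gamma_{ii}=1/\alpha$, and for $i\ne j$,
$$
\Gamma_{ij}=\frac{\sinh(x_{ij}/\alpha)}{\sinh x_{ij}},\qquad x_{ij}=\tfrac12(i-j)\ln t.
$$
By Lemma 2.1, $Q^\#_\alpha(\rho\|\sigma)\ge d^{\alpha+1}/(\alpha\|\Gamma\|_\infty)$. Since $\Gamma\to I/\alpha$ as $t\to0$, this lower bound tends to $d^{\alpha+1}$. ∎

### 6.2 Superadditivity on two copies

The next statement extends the nonadditivity found in [6] to every divergence of order at most one that is subadditive on states, other than the geometric one.

**Corollary 6.2.** *Let $\mathbf D$ be a quantum Rényi divergence of order $\alpha$ that is subadditive on tensor products of states. Suppose that one of the following holds:*

- *$\alpha\le1$ and $\mathbf D\ne\widehat D_\alpha$;*
- *$\alpha>1$, $\mathbf D$ is quasiconcave, and $\mathbf D(\rho\|\sigma)<D^\#_\alpha(\rho\|\sigma)$ for some pair.*

*Then there are measurement channels with $\mathbf D(\mathcal N^{\otimes2}\|\mathcal M^{\otimes2})>2\,\mathbf D(\mathcal N\|\mathcal M)$.*

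*Proof.* Suppose there are none. Tensor powers of measurement channels are measurement channels, so $\mathbf D(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le n\,\mathbf D(\mathcal N\|\mathcal M)$ whenever $n$ is a power of 2. The sequence $\sup_uD_\alpha(p_u\|q_u)$ is superadditive in $n$, as one sees from product vectors. By Fekete's lemma, $R_\alpha$ can be computed along the powers of 2, and (P2) follows. As (P1) holds by assumption, this contradicts Theorem 5.4 or Theorem 5.2. ∎

## 7 Discussion

For $\alpha>1$, the sandwiched divergence is the smallest quantum Rényi divergence that is additive on states [16]. The # divergence has the corresponding role for channels: it is the smallest quasiconcave one that is subadditive for channels. In particular, no level of the hierarchy $\frac1mD^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})$ of [1] can be improved, for any pair of channels, by substituting another such divergence of the same order. At orders up to one, subadditivity for channels forces the largest divergence. The proofs of these statements use only measurements with three outcomes.

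Some questions remain. We do not know whether quasiconcavity can be dropped from the bound $\mathbf D\ge D^\#_\alpha$. By Theorem 5.1, a counterexample would have to lie below $D^\#_\alpha$ at some pairs and above it at others. For $\alpha<1$ we have not treated pairs with $\rho\not\ll\sigma$. It would also be interesting to describe all divergences of order $\alpha>1$ that satisfy (2), and to decide whether (2) implies the chain rule (3) at these orders, as it does for $\alpha\le1$.
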